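\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Graphon estimation via calibrated forecasting:\\ $\ell_q$ rates for piecewise smooth graphons without a node ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the link probabilities of an $n$-node network whose graphon has sections $x\mapsto f_0(x,y)$ that are piecewise smooth of order $\alpha$, with jumps that may move with $y$. Sections of bounded variation are covered by $\alpha=1$. No symmetry, degree condition or regularity in $y$ is assumed. For every fixed $\alpha>0$ we give a polynomial time estimator whose mean $q$-th power error is at most $n^{-\min\{q\alpha/(2\alpha+1),\,1/2\}}$, up to logarithmic factors, for all $q\geq1$. For $q\leq 1+1/(2\alpha)$ this is the minimax rate of the class, even if the latent positions are revealed. For larger $q$, exhaustive search attains a better exponent but, assuming the planted clique conjecture, no polynomial time estimator does. Under that conjecture, the loss therefore decides whether an unknown node ordering has a computational price, and for $\alpha=1$ the change occurs at $q=3/2$. For symmetric graphons the planted clique bound persists, and for $\alpha>1/2$ we replace the minimax lower bound by one for low-degree polynomials. The estimator never orders the nodes. It forecasts the entries one at a time, and satisfies an oracle inequality against matrices of bounded rank on every submatrix.
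\end{abstract}

\section{Introduction}

Consider a network on $n$ nodes whose adjacency matrix $A$ is generated by
\begin{equation}
\label{eqn:model}
\begin{array}{lll}
\xi_i &\sim& U[0,1], \quad\text{independently for } 1\leq i\leq n,\\
\theta^*_{i,j} &=& f_0(\xi_i,\xi_j), \quad i<j,\\
A_{i,j}=A_{j,i} &\sim& \text{Bernoulli}(\theta^*_{i,j}), \quad\text{independently for } i<j \text{ given } \xi .
\end{array}
\end{equation}
The measurable function $f_0:[0,1]^2\to[0,1]$ may change with $n$ and, as in \citet{padilla}, need not be symmetric. Only $A$ is observed. We measure the error of an estimator by
\[
\ell_q(\hth)\,=\,\frac{1}{n^2}\sum_{i<j}|\hth_{i,j}-\theta^*_{i,j}|^q,\qquad q\geq1 .
\]

If the nodes could be sorted by their positions $\xi_i$, each column of $A$ would be a univariate regression problem, in which a few jumps do little harm. For this reason \citet{padilla} learn an ordering, from a traveling salesman heuristic or from the degrees, and then apply the fused lasso. Up to logarithms, they obtain $\ell_2$ error $n^{-\alpha/2}$ for piecewise H\"older graphons with $\alpha\leq1/2$. They obtain $n^{-1/2}$ for graphons of bounded variation whose degree function separates the nodes. Behind these results lies a general question: how much of the accuracy available with the true ordering can be retained in polynomial time without it?

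We answer this question, up to logarithmic factors, for smoothing in one variable. For small $q$ all of the accuracy is retained. Beyond an explicit value of $q$ it is not, unless planted clique is easy. For bounded variation, squared error lies on the hard side of this boundary and absolute error on the easy side.

Our approach is as follows. We reveal the entries of $A$ one by one, and commit to $\hth_{i,j}$ before seeing $A_{i,j}$. If a matrix $L$ is close to $\theta^*$ on a submatrix $R$, then
\begin{equation}
\label{eqn:idea}
\sum_{(i,j)\in R}\sign(L_{i,j}-\hth_{i,j})\,(A_{i,j}-\hth_{i,j})
\end{equation}
has nearly the same expectation as $\sum_R|L_{i,j}-\hth_{i,j}|$. It is therefore enough to keep (\ref{eqn:idea}) small, although $R$ and $L$ are unknown. When $L$ is constant, a Fourier expansion of the sign reduces this to keeping the operator norms of polynomially many matrices small, which a forecaster can enforce. When $L$ has low rank, we first subtract an approximation to $L$ built from earlier forecasts. The total error is then bounded by a small multiple of itself plus a noise term.

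\subsection{Summary of results}

Let $\F_\alpha(B)$ be the class of graphons whose sections $f_0(\cdot,y)$ can be approximated uniformly, within $Bk^{-\alpha}$, by $k$ polynomial pieces (Assumption \ref{as:smooth}). Put
\[
q_\alpha\,=\,1+\frac{1}{2\alpha}.
\]
Our calibrated forecasting (CF) estimator has one parameter, an integer $r\geq\alpha$, and runs in time $n^{O(r)}$. For fixed $\alpha$, $r$, $q$ and $B\geq2^\alpha$, and ignoring logarithmic factors, we prove the following.

\begin{enumerate}
\item On every observed submatrix $I\times J$, the mean absolute error of CF is at most three times that of the best bounded matrix of rank $r$, plus $\sqrt{n/(|I||J|)}$ (Theorem \ref{thm:local}). Hence CF competes with piecewise polynomial smoothing of the columns along every ordering (Theorem \ref{thm:oracle}).

\item On $\F_\alpha(B)$ its $\ell_q$ risk is at most $n^{-q\alpha/(2\alpha+1)}$ for $q\leq q_\alpha$, and at most $n^{-1/2}$ for $q\geq q_\alpha$ (Theorem \ref{thm:rate}). For sections of bounded variation the mean absolute error is at most $n^{-1/3}$, with no condition on the degrees.

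\item The minimax $\ell_q$ risk over $\F_\alpha(B)$ is $n^{-q\alpha/(2\alpha+1)}$ for all $q\leq2q_\alpha$, whether or not $\xi$ is revealed (Theorem \ref{thm:minimax}). Under the planted clique conjecture, no polynomial time estimator improves the exponent $1/2$ for any $q$ (Theorem \ref{thm:clique}). Under that conjecture, CF thus has the best polynomial time exponent for every $q$, and there is a computational gap exactly when $q>q_\alpha$.

\item The minimax lower bound uses graphons that are not symmetric. For symmetric graphons the planted clique bound still holds, and for $\alpha>1/2$ we prove a low-degree lower bound at the scale $n^{-\alpha/(2\alpha+1)}$ (Theorem \ref{thm:lowdeg}).
\end{enumerate}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, $t_+=\max\{t,0\}$ and $\ee(t)=\exp(\sqrt{-1}\,t)$. A \emph{rectangle} is a set $I\times J$ with arbitrary $I,J\subset[n]$, and $X_{I,J}$ is the corresponding submatrix of $X$. The operator norm, nuclear norm and largest absolute entry are $\|X\|_\op$, $\|X\|_*$ and $\|X\|_\infty$. Constants $c,C>0$ depend only on the fixed parameters of the statement at hand, such as $r$, $\alpha$, $B$ and $q$. The symbol $\Lambda$ stands for a factor $C\log^Cn$. These quantities may change from line to line, and $n$ is always larger than a constant.

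\subsection{Previous work}

Graphon estimation has mostly been studied under squared error. \citet{gao} found the minimax rates for block models and H\"older graphons, using exhaustive search. In polynomial time, singular value thresholding \citep{chatterjee} attains $n^{-2\alpha/(2\alpha+1)}$ for H\"older graphons \citep{xu} and $n^{-1/2}$ for permuted monotone matrices \citep{shah}. Neighborhood smoothing attains $(\log n/n)^{1/2}$ for piecewise Lipschitz graphons \citep{zhang}. Orderings are used, under additional shape conditions, by \citet{chan} and \citet{janssen}. \citet{flammarion} found the statistical rates for matrices with unimodal columns and an unknown row order, with an efficient method in the monotone case. \citet{luo} proved low-degree lower bounds, including a barrier at $n^{-1/2}$ for $\sqrt n$ blocks. Our planted clique instance is of that type, and such reductions go back to \citet{berthet}.

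The case $q=2$ of our upper bound is thus in line with what spectral methods achieve, and our contribution concerns the other losses. They cannot be handled through squared error. By Theorem \ref{thm:clique}, once jumps are allowed, a polynomial time $\ell_2$ bound combined with the Cauchy--Schwarz inequality cannot give a mean absolute error polynomially below $n^{-1/4}$, however smooth the pieces are. Our rate $n^{-\alpha/(2\alpha+1)}$ approaches $n^{-1/2}$. The closest result in absolute error that we know is that of \citet{jain}, for matrices that have exactly low rank as a whole. The matrices considered here typically have full rank. In ordinary regression, a change of the minimax exponent with the loss is classical \citep{donoho}. The change at $q_\alpha$ is instead caused by computation.

Several of our tools are borrowed. Choosing forecasts so that a potential cannot grow is defensive forecasting \citep{vovk}. It is closely related to multicalibration \citep{hebert}, and was applied to link prediction with known kernels by \citet{dwork}. The trace exponential potential comes from matrix concentration \citep{ahlswede}, and was used for online matrix prediction by \citet{hazan} and \citet{foster}. The former also handle an unknown permutation through a dyadic decomposition. Controlling absolute error by sign tests is standard in density estimation \citep{devroye}. Approximating a matrix from a few of its rows and columns is due to \citet{goreinov}. The new step is to calibrate against Fourier modes centered at such approximations, built from the forecaster's own output, and to show that the error then bounds itself on every submatrix.

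\section{General approach}

In this section $\Omega\subset[n]^2$ is any set of positions, $\theta^*\in[0,1]^\Omega$ is arbitrary and fixed, and the variables $A_{i,j}\sim\text{Bernoulli}(\theta^*_{i,j})$, $(i,j)\in\Omega$, are independent. Conditionally on $\xi$, Model (\ref{eqn:model}) is the case $\Omega=\{(i,j):i<j\}$. We visit $\Omega$ in lexicographic order of the node labels. Fix $r\geq1$ and let $s=3r\lceil\log_2n\rceil$.

\subsection{Construction of offsets}

Let $a,b\subset[n]$ have $r$ elements each. We call the \emph{anchors} $(a,b)$ \emph{available} at $(i,j)$ if
\[
\max a<i,\qquad \max b<j,\qquad (a\cup\{i\})\times(b\cup\{j\})\subset\Omega .
\]
In that case all other entries of this small rectangle have been forecast before $(i,j)$. We regress row $i$ on the rows $a$, using only the columns $b$, and extrapolate to column $j$:
\begin{equation}
\label{eqn:offset}
\hat u\,\in\,\underset{u\in[-s,s]^r}{\arg\min}\ \|\hth_{i,b}-u^\top\hth_{a,b}\|_\infty,
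\qquad Y^{a,b}_{i,j}\,=\,\hat u^\top\hth_{a,j}.
\end{equation}
Ties are broken lexicographically, so $\hat u$ does not depend on $j$. Hence the \emph{offset} $Y^{a,b}$ has rank at most $r$ on any rectangle throughout which $(a,b)$ is available. Where the anchors are not available we set $Y^{a,b}_{i,j}=0$.

\subsection{The estimator}

A \emph{test} is a triple $\tau=(a,b,\omega)$ consisting of anchors and a frequency $\omega\in[n^2]$. For $p\in[0,1]$, let $T^\tau_{i,j}(p)$ be the Hermitian $2n\times2n$ matrix with $\ee(\omega(Y^{a,b}_{i,j}-p))$ in position $(i,n+j)$, its conjugate in position $(n+j,i)$, and zeros elsewhere. Its square is the projection $\Pi_{i,j}$ onto the coordinates $i$ and $n+j$.

Let $\eta=n^{-1/2}$, and start with $M^\tau=0$ for all $\tau$. At position $(i,j)$ the CF estimator takes two steps.
\begin{enumerate}
\item Form the real function $S(p)=\eta\sum_\tau\tr\big(\exp(M^\tau)\,T^\tau_{i,j}(p)\big)$, and choose $\hth_{i,j}\in[0,1]$ so that
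\begin{equation}
\label{eqn:defend}
(y-\hth_{i,j})\,S(\hth_{i,j})\,\leq\,1\qquad\text{for both } y\in\{0,1\}.
\end{equation}
\item Read $A_{i,j}$, and add $\eta(A_{i,j}-\hth_{i,j})\,T^\tau_{i,j}(\hth_{i,j})-\eta^2\Pi_{i,j}$ to each $M^\tau$.
\end{enumerate}
Condition (\ref{eqn:defend}) can be met even with $0$ on the right. Take the forecast $0$ if $S(0)\leq0$, take $1$ if $S(1)\geq0$, and otherwise take a zero of $S$.

\paragraph{Computational cost.}
There are at most $n^{2r+2}$ tests, and (\ref{eqn:offset}) is a linear program. By Lemma \ref{lem:potential}, the potential $\Phi=\sum_\tau\tr\exp(M^\tau)$ never exceeds $3n^{2r+3}$. Since $|S|\leq\Phi$ and $|S'|\leq n^2\Phi$, a grid of $n^{O(r)}$ points contains a forecast satisfying (\ref{eqn:defend}) with $1/2$ on the right. Evaluating $S$ on this grid to within $1/4$ finds a valid forecast. The estimator is therefore deterministic and runs in time $n^{O(r)}$.

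\subsection{A local oracle inequality}

Our main result holds with no assumption on $\theta^*$.

\begin{theorem}
\label{thm:local}
Let $I\times J\subset\Omega$, let $L\in[-1,2]^{I\times J}$ have rank at most $r$, and let $\eps\in[0,1]$. Then the CF estimator satisfies
\[
\E\sum_{(i,j)\in I\times J}\big(|\hth_{i,j}-L_{i,j}|-2\eps\big)_+
\,\leq\,2\sum_{(i,j)\in I\times J}\big(|\theta^*_{i,j}-L_{i,j}|-\eps\big)_+\,+\,\Lambda\sqrt{n\,|I|\,|J|},
\]
where $\Lambda=C\log^Cn$ and $C$ depends only on $r$.
\end{theorem}

The estimator is not told $I$, $J$, $L$ or $\eps$, and the probabilities outside the rectangle do not enter the bound. With $\eps=0$ this is an oracle inequality in absolute error. With $\eps>0$ it shows that errors much larger than the approximation error are rare, which is what we need for $q>1$.

\section{Analysis of the CF estimator on piecewise smooth classes}

From now on $\Omega=\{(i,j):i<j\}$. Let $\mathcal P_{k,r}$ be the set of functions on $[0,1]$ that are polynomials of degree less than $r$ on each interval of some partition into at most $k$ intervals. Single points count as intervals. A matrix whose columns lie in $\mathcal P_{k,r}$ can be cut into rectangles of rank at most $r$, and this gives the next result.

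\begin{theorem}
\label{thm:oracle}
Fix any $\theta^*\in[0,1]^\Omega$. Let $L_{i,j}=g_j(x_i)\in[-1,2]$, where $x_1,\ldots,x_n\in[0,1]$ and $g_1,\ldots,g_n\in\mathcal P_{k,r}$ are arbitrary. Then for all $\eps\in[0,1]$,
\[
\frac1{n^2}\,\E\sum_{i<j}\big(|\hth_{i,j}-L_{i,j}|-2\eps\big)_+
\,\leq\,\frac2{n^2}\sum_{i<j}\big(|\theta^*_{i,j}-L_{i,j}|-\eps\big)_+\,+\,\Lambda\sqrt{\frac kn},
\]
where $\Lambda$ does not depend on $k$. In particular, $\E\,\ell_1(\hth)\leq3\,\ell_1(L)+\Lambda\sqrt{k/n}$.
\end{theorem}

The term $\sqrt{k/n}$ is the order of the error in fitting $k$ pieces to one column when both the positions and the knots are known. We now state our smoothness condition.

\begin{assumption}
\label{as:smooth}
For every $y\in[0,1]$ and every $k\geq1$ there is $g\in\mathcal P_{k,\lceil\alpha\rceil}$ with
\[
\sup_{x\in[0,1]}|f_0(x,y)-g(x)|\,\leq\,Bk^{-\alpha}.
\]
Here $\alpha>0$ and $B\geq1$. We denote the class of such graphons by $\F_\alpha(B)$.
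\end{assumption}

Suppose that each section has a bounded number of jumps and bounded $\alpha$-H\"older norm between them. Adding the jumps to a uniform grid and using Taylor polynomials verifies Assumption \ref{as:smooth}. This includes the piecewise H\"older graphons of \citet{padilla}, where $\alpha\leq1$ and all sections jump at the same points. Here the jumps may depend on $y$ in any way.

\begin{theorem}
\label{thm:rate}
Suppose that Assumption \ref{as:smooth} holds and $r\geq\alpha$. Then, conditionally on any value of $\xi$,
\begin{equation}
\label{eqn:tail}
\frac1{n^2}\,\E\,\#\big\{i<j:|\hth_{i,j}-\theta^*_{i,j}|>t\big\}\,\leq\,\frac{\Lambda}{\sqrt n\;t^{q_\alpha}}\qquad\text{for all } t\in(0,1].
\end{equation}
Consequently $\E\,\ell_q(\hth)\leq\Lambda\,n^{-\min\{q\alpha/(2\alpha+1),\,1/2\}}$ for every $q\geq1$.
\end{theorem}

Thus one estimator serves all $q$, all $B$ and all $\alpha\leq r$.

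\section{Analysis of the CF estimator on BV functions}

Suppose that every section $f_0(\cdot,y)$ has total variation at most $V$. Grouping the points $x$ according to the variation on $[0,x]$ gives $k$ intervals with oscillation at most $V/k$. Hence $f_0\in\F_1(\max\{V,1\})$. In particular, graphons with unimodal sections belong to $\F_1(2)$.

Although CF does not use an ordering, it can supply one. For a symmetric graphon, extend $\theta^*$ and $\hth$ symmetrically with zero diagonal. Let $\hat\pi$ be the tour found by the nearest neighbor algorithm for the distance $\sum_j|\hth_{i,j}-\hth_{i',j}|$.

\begin{corollary}
\label{cor:bv}
If all sections $f_0(\cdot,y)$ have total variation at most a constant $V$, then CF with $r=1$ satisfies $\E\,\ell_q(\hth)\leq\Lambda\,n^{-\min\{q/3,\,1/2\}}$. If $f_0$ is also symmetric, then
\[
\frac1{n^2}\,\E\sum_{i=1}^{n-1}\sum_{j=1}^n|\theta^*_{\hat\pi(i),j}-\theta^*_{\hat\pi(i+1),j}|\,\leq\,\Lambda\,n^{-1/3}.
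\]
\end{corollary}

This tour length is the quantity that drives the analysis of \citet{padilla}. Without conditions on the degrees, their bound on it has exponent at most $1/4$.

Higher order variation is covered as well. If $\alpha$ is an integer and the weak derivatives of order $\alpha-1$ of the sections have uniformly bounded variation, then refining the above partition for that derivative by a uniform grid verifies Assumption \ref{as:smooth}. These are the classes associated with locally adaptive splines and trend filtering \citep{mammen,tibshirani}.

\section{Optimality}

In this section $B\geq2^\alpha$. We first ignore computation.

\begin{theorem}
\label{thm:minimax}
Let $q\geq1$.
\begin{enumerate}
\item[(a)] Every estimator $\tilde\theta$, even one that is given $\xi$, has $\sup_{f_0\in\F_\alpha(B)}\E\,\ell_q(\tilde\theta)\geq c\,n^{-q\alpha/(2\alpha+1)}$.
\item[(b)] There is an estimator $\tilde\theta$, based on $A$ alone and with no restriction on running time, such that $\sup_{f_0\in\F_\alpha(B)}\E\,\ell_q(\tilde\theta)\leq\Lambda\,n^{-\min\{q\alpha/(2\alpha+1),\,1\}}$.
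\end{enumerate}
\end{theorem}

So CF is minimax up to logarithms for $q\leq q_\alpha$. For larger $q$ we use the planted clique conjecture, in the version with a clique of binomial size studied by \citet{barak}.

\begin{assumption}
\label{as:clique}
For every $\beta\in(0,1/2)$, no randomized polynomial time test distinguishes the following two laws with error probabilities tending to zero. The first is $G(n,1/2)$. The second is $G(n,1/2)$ with a clique planted on a random set, which contains each node independently with probability $n^{\beta-1}$.
\end{assumption}

\begin{theorem}
\label{thm:clique}
Suppose that Assumption \ref{as:clique} holds, and let $q\geq1$ and $\gamma>0$. No randomized polynomial time estimator has $\E\,\ell_q=O(n^{-1/2-\gamma})$ uniformly over the symmetric graphons in $\F_\alpha(B)$.
\end{theorem}

A symmetric graphon in $\F_\alpha(B)$ is regular in both variables, and Theorem \ref{thm:minimax}(a) does not apply to this subclass. One might hope to gain by smoothing in both directions when $q<q_\alpha$. For $\alpha>1/2$, the next result is evidence that this cannot be done efficiently.

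\begin{theorem}
\label{thm:lowdeg}
Let $\alpha>1/2$ and $\gamma>0$. There is $c>0$ such that, for all large $n$, some symmetric $f_0\in\F_\alpha(B)$ with values $1/2\pm\delta$, where $\delta\geq c\,n^{-\alpha/(2\alpha+1)-\gamma}$, has the following property. For all $i<j$ and every polynomial $g$ of degree at most $n^c$,
\[
\big|\E\big[g(A)\sign(\theta^*_{i,j}-1/2)\big]\big|\,\leq\,n^{-c}\,\big(\E\,g(A)^2\big)^{1/2}.
\]
\end{theorem}

In contrast, an estimator with $\E\,\ell_q=o(\delta^q)$ would recover almost all of these signs. Theorem \ref{thm:lowdeg} concerns polynomials, and is not a lower bound for all efficient algorithms.

\section{Conclusion}

For graphons with piecewise smooth sections and losses with $q\leq1+1/(2\alpha)$, a polynomial time estimator matches, up to logarithms, the minimax risk with known latent positions. Under the planted clique conjecture this range of losses cannot be enlarged.

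The estimator is not yet practical. Its running time is a large polynomial, the power of the logarithm in our proof is of order $r^2$, and we report no experiments. We have not treated sparse networks. We also make no optimality claim for the symmetric subclass when $\alpha\leq1/2$ and $q<q_\alpha$.

\appendix

\section{Proofs}

\subsection{Important lemmas}

We use the following \emph{maximal volume fact} several times. A finite family of vectors spanning a space of dimension $\rho$ contains $\rho$ members such that every member is a combination of them with coefficients in $[-1,1]$. Indeed, choose $\rho$ members with the largest absolute determinant and apply Cramer's rule.

\begin{lemma}
\label{lem:potential}
For every binary array $A$, the potential satisfies $\Phi\leq3n^{2r+3}$ at all times. Moreover, for every test $\tau=(a,b,\omega)$, the matrix
\[
Z^\tau_{i,j}\,=\,(A_{i,j}-\hth_{i,j})\,\ee\big(\omega(Y^{a,b}_{i,j}-\hth_{i,j})\big),\qquad(i,j)\in\Omega,
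\]
extended by zero, satisfies $\|Z^\tau\|_\op\leq C\sqrt n\log n$.
\end{lemma}

\begin{proof}
Let $W=\eta(A_{i,j}-\hth_{i,j})T^\tau_{i,j}(\hth_{i,j})$. This matrix commutes with $\Pi_{i,j}$, and satisfies $W^2\preceq\eta^2\Pi_{i,j}$ and $\|W\|_\op\leq1/2$. Since $e^{x-x^2}\leq1+x$ for $|x|\leq1/2$, we have $\exp(W-\eta^2\Pi_{i,j})\preceq \mathrm{Id}+W$. The Golden--Thompson inequality, $\tr e^{M+M'}\leq\tr(e^Me^{M'})$ for Hermitian $M,M'$, gives
\[
\tr\exp(M^\tau+W-\eta^2\Pi_{i,j})\,\leq\,\tr\exp(M^\tau)+\tr\big(\exp(M^\tau)W\big).
\]
Summing over $\tau$, one step raises $\Phi$ by at most $(A_{i,j}-\hth_{i,j})S(\hth_{i,j})\leq1$. Initially $\Phi\leq2n^{2r+3}$, and there are at most $n^2$ steps.

At the end, $M^\tau$ equals $\eta$ times the Hermitian dilation of $Z^\tau$, minus $\eta^2\sum_\Omega\Pi_{i,j}$. The largest eigenvalue of the dilation is $\|Z^\tau\|_\op$, and $\eta^2\sum_\Omega\Pi_{i,j}\preceq\mathrm{Id}$. Hence $\eta\|Z^\tau\|_\op\leq1+\log\Phi$.
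\end{proof}

\begin{lemma}
\label{lem:nuclear}
If a real $I\times J$ matrix $X$ has rank at most $2r$ and $\|X\|_\infty\leq\mu$, then the matrix with entries $\ee(X_{i,j})$ has nuclear norm at most $C(1+\mu)^r\sqrt{|I||J|}$.
\end{lemma}

\begin{proof}
Applying the maximal volume fact to the columns, we write $X_{i,j}=\langle x_i,y_j\rangle$ with $x_i\in[-\mu,\mu]^{2r}$ and $y_j\in[-1,1]^{2r}$. Group the rows into classes $I_z$ according to the integer vector $z=\lfloor x_i\rfloor$. There are at most $(2\mu+2)^{2r}$ classes. On $I_z\times J$,
\[
\ee(X_{i,j})\,=\,\ee(\langle z,y_j\rangle)\sum_{m\geq0}\frac{(\sqrt{-1})^m}{m!}\langle x_i-z,y_j\rangle^m .
\]
The $m$-th power expands into $(2r)^m$ matrices of rank at most one with entries in $[-1,1]$, and the factor in front only multiplies columns by unit scalars. So this block has nuclear norm at most $e^{2r}\sqrt{|I_z||J|}$. Sum over $z$ and use the Cauchy--Schwarz inequality.
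\end{proof}

Next we smooth the sign in (\ref{eqn:idea}). Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\eps\in[0,1]$ and $\sigma\in[1/n,1]$, let $\phi_\sigma$ be the smooth, odd, $2\pi$-periodic function given by
\[
\phi_\sigma(t)\,=\,\psi\big((t-\eps)/\sigma\big)-\psi(t-2),\qquad 0\leq t\leq\pi .
\]
On $[0,2]$ it takes values in $[0,1]$, vanishes for $t\leq\eps$, and equals $1$ for $t\geq\eps+\sigma$.

\begin{lemma}
\label{lem:calibration}
The following holds for every binary array $A$. Suppose that $(a,b)$ is available throughout a rectangle $R$, that $L$ has rank at most $r$ on $R$, and that $|L_{i,j}-Y^{a,b}_{i,j}|\leq Q\sigma$ on $R$ for some $Q\geq1$. Then
\[
\Big|\sum_{(i,j)\in R}\phi_\sigma(L_{i,j}-\hth_{i,j})\,(A_{i,j}-\hth_{i,j})\Big|\,\leq\,CQ^r\log^2n\,\sqrt{n|R|}.
\]
\end{lemma}

\begin{proof}
For $m\geq1$ we have $\int_{-\pi}^\pi|\phi_\sigma^{(m)}|\leq C_m\sigma^{1-m}$. Integrating by parts with $m=1$ and with $m=r+2$ gives
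\[
\phi_\sigma(t)=\sum_{\omega\neq0}c_\omega\,\ee(\omega t),\qquad |c_\omega|\leq C\,|\omega|^{-1}(1+\sigma|\omega|)^{-r-1}.
\]
The frequencies $|\omega|>n^2$ contribute at most $C|R|/(\sigma n^2)\leq C\sqrt{|R|}$. A frequency $\omega\in[n^2]$ contributes
\[
c_\omega\sum_{(i,j)\in R}\ee\big(\omega(L_{i,j}-Y^{a,b}_{i,j})\big)\,Z^{(a,b,\omega)}_{i,j},
\]
and $-\omega$ contributes the complex conjugate. On $R$ the matrix $L-Y^{a,b}$ has rank at most $2r$. By the duality of the nuclear and operator norms, and by Lemmas \ref{lem:potential} and \ref{lem:nuclear}, the last display has modulus at most
\[
C|c_\omega|(1+\omega Q\sigma)^r\sqrt{n|R|}\log n\,\leq\,C\omega^{-1}Q^r\sqrt{n|R|}\log n .
\]
Summing over $\omega$ finishes the proof.
\end{proof}

For the next two lemmas let $I$, $J$ and $L$ be as in Theorem \ref{thm:local}. An $r$-element set $a\subset I$ \emph{predicts} the row $i\in I$ if $\max a<i$ and $\|L_{i,J}-u^\top L_{a,J}\|_\infty\leq1/n$ for some $u\in[-s,s]^r$. Prediction of a column $j\in J$ by $b\subset J$ is defined in the same way. The first lemma shows that a few sets predict almost all rows, without relying too much on any one row.

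\begin{lemma}
\label{lem:groups}
Let $N=\lceil2(r+1)\binom{r+s}{r+1}\log n\rceil$. There is a random list of at most $N$ pairs $(G_t,a_t)$, in which the sets $G_t\subset I$ are disjoint and $a_t$ predicts every row of $G_t$, such that
\[
\E\,\Big|I\setminus\bigcup_tG_t\Big|\leq r+s,\qquad\text{and}\qquad
\E\sum_t|G_t|\,1\{i'\in a_t\}\leq rN\quad\text{for every } i'\in I.
\]
The same holds for the columns.
\end{lemma}

\begin{proof}
Call a set of $r+1$ rows good if its largest element is predicted by the others. We claim that any $r+s$ rows contain a good set. Let $v_1,\ldots,v_{r+s}$ be these rows of $L$, in increasing order of their labels. The $2^s$ subset sums of $v_{r+1},\ldots,v_{r+s}$ lie in a sup-norm ball of radius $2s$, in a space of dimension at most $r$. By comparing volumes, at most $(1+4sn)^r$ points of that ball can be more than $1/n$ apart from each other. Since $2^s\geq n^{3r}>(1+4sn)^r$, two different subsets have sums within $1/n$. Let $m>r$ be the largest index in their symmetric difference. Then $v_m$ is within $1/n$ of a sum of at most $s$ earlier vectors with signs $\pm1$. By the maximal volume fact for $v_1,\ldots,v_{m-1}$, that sum is a combination of $r$ of these vectors with coefficients in $[-s,s]$. This proves the claim.

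Start with $U=I$. While $|U|\geq r+s$, and for at most $N$ rounds, draw a uniformly random $r$-element set $a_t\subset U$, let $G_t$ be the rows of $U$ that it predicts, and remove $G_t$ from $U$. By the claim and double counting, a fraction at least $\binom{r+s}{r+1}^{-1}$ of the $(r+1)$-element subsets of $U$ is good. Therefore
\[
\E\big[\,|G_t|\;\big|\;U\big]\,\geq\,\binom{r+s}{r+1}^{-1}\frac{|U|-r}{r+1}\,\geq\,\frac{\log n}{N}\,|U|.
\]
So each round multiplies the expectation of $|U|\,1\{|U|\geq r+s\}$ by at most $1-(\log n)/N$. After $N$ rounds this expectation is at most $1$, which gives the first bound. For the second, a given row belongs to $a_t$ with conditional probability at most $r/|U|$, and $|G_t|\leq|U|$.
\end{proof}

\begin{lemma}
\label{lem:offset}
Suppose that $a$ predicts the row $i$ and $b$ predicts the column $j$. Let $d$ be the largest value of $|\hth-L|$ on $\big((a\cup\{i\})\times(b\cup\{j\})\big)\setminus\{(i,j)\}$. Then $(a,b)$ is available at $(i,j)$, and
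\[
|L_{i,j}-Y^{a,b}_{i,j}|\,\leq\,7(rs)^2(d+1/n).
\]
\end{lemma}

\begin{proof}
Availability follows from $I\times J\subset\Omega$. Put $\rho=rs$ and $d'=d+1/n$. Let $u$ and $v$ be the coefficient vectors predicting the row and the column. Each of $u$, $v$ and $\hat u$ has $\ell_1$ norm at most $\rho$. We have
\[
\|\hth_{i,b}-u^\top\hth_{a,b}\|_\infty\,\leq\,d+\rho d+1/n\,\leq\,2\rho d',
\]
and by (\ref{eqn:offset}) the same bound holds for $\hat u$. Hence $\|L_{i,b}-\hat u^\top L_{a,b}\|_\infty\leq4\rho d'$. Multiplying by $v$ and using $\|L_{I,j}-L_{I,b}v\|_\infty\leq1/n$, we get
\[
|L_{i,j}-\hat u^\top L_{a,j}|\,\leq\,4\rho^2d'+(1+\rho)/n\,\leq\,6\rho^2d'.
\]
Finally, $|\hat u^\top L_{a,j}-Y^{a,b}_{i,j}|\leq\rho d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

Assume that $I$ and $J$ are nonempty. Write
\[
F_{i,j}=(|\hth_{i,j}-L_{i,j}|-2\eps)_+,\qquad \Delta_{i,j}=(|\theta^*_{i,j}-L_{i,j}|-\eps)_+ ,
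\]
and note that $|\hth_{i,j}-L_{i,j}|\leq2$. Draw row groups $(G_t,a_t)$ and column groups $(H_{t'},b_{t'})$ from Lemma \ref{lem:groups}, independently of each other and of $A$. They are used only in the analysis. Let $\mathcal C$ be the union of the rectangles $G_t\times H_{t'}$. Then
\begin{equation}
\label{eqn:uncovered}
\E\sum_{(I\times J)\setminus\mathcal C}F_{i,j}\,\leq\,2(r+s)(|I|+|J|)\,\leq\,\Lambda\sqrt{n|I||J|}.
\end{equation}

\emph{Step 1: a scale for each entry.}
For $(i,j)\in G_t\times H_{t'}$ let
\[
\mathcal A_{i,j}=\big((a_t\cup\{i\})\times(b_{t'}\cup\{j\})\big)\setminus\{(i,j)\},\qquad d_{i,j}=\max_{\mathcal A_{i,j}}|\hth-L| .
\]
Put $K=4(1+rN)^2\geq16$. Let $\sigma_{i,j}$ be the smallest number of the form $2^l/n$, with $l\geq0$ an integer, that is at least $d_{i,j}/K$. Then
\begin{equation}
\label{eqn:scale}
1/n\,\leq\,\sigma_{i,j}\,\leq\,2d_{i,j}/K+1/n\,\leq\,1 .
\end{equation}
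Define $X_{i,j}=\phi_{\sigma_{i,j}}(L_{i,j}-\hth_{i,j})$. Given the groups, both $X_{i,j}$ and $\hth_{i,j}$ are functions of the entries of $A$ that precede $(i,j)$. Therefore
\begin{equation}
\label{eqn:predictable}
\E\sum_{\mathcal C}X_{i,j}(\theta^*_{i,j}-\hth_{i,j})\,=\,\E\sum_{\mathcal C}X_{i,j}(A_{i,j}-\hth_{i,j}).
\end{equation}

\emph{Step 2: the right side of (\ref{eqn:predictable}) is small.}
Fix $t$, $t'$ and a scale $\sigma=2^l/n\leq1$. On $G_t\times H_{t'}$, the number $d_{i,j}$ is the maximum of a function of $i$, a function of $j$ and a constant. Hence
\[
R_\sigma=\{(i,j)\in G_t\times H_{t'}:\sigma_{i,j}\leq\sigma\}=\{(i,j)\in G_t\times H_{t'}:d_{i,j}\leq K\sigma\}
\]
is a rectangle. The entries with $\sigma_{i,j}=\sigma$ form $R_\sigma\setminus R_{\sigma/2}$, where $R_{1/(2n)}=\emptyset$. By Lemma \ref{lem:offset}, on $R_\sigma$ we have $|L-Y^{a_t,b_{t'}}|\leq Q\sigma$ with $Q=14(rs)^2K$. Lemma \ref{lem:calibration} holds for every array, so we may apply it with $\phi_\sigma$ to the random rectangles $R_\sigma$ and $R_{\sigma/2}$, and subtract. There are at most $N^2$ pairs $(t,t')$ and $1+\log_2n$ scales, and $N,Q\leq\Lambda$. Thus
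\begin{equation}
\label{eqn:noise}
\sum_{\mathcal C}X_{i,j}(A_{i,j}-\hth_{i,j})\,\leq\,\Lambda\sqrt{n|I||J|}.
\end{equation}

\emph{Step 3: the left side of (\ref{eqn:predictable}) controls the error.}
Since $X_{i,j}$ is zero or has the sign of $L_{i,j}-\hth_{i,j}$, the properties of $\phi_\sigma$ give
\begin{align*}
X_{i,j}(\theta^*_{i,j}-\hth_{i,j})
&\geq|X_{i,j}|\big(|L_{i,j}-\hth_{i,j}|-\eps\big)-|X_{i,j}|\big(|\theta^*_{i,j}-L_{i,j}|-\eps\big)\\
&\geq\big(|L_{i,j}-\hth_{i,j}|-\eps-\sigma_{i,j}\big)_+-\Delta_{i,j}.
\end{align*}
Let $\Sigma_{i,j}$ be the sum of $F$ over $\mathcal A_{i,j}$. Then $d_{i,j}\leq2\eps+\Sigma_{i,j}$, and (\ref{eqn:scale}) yields $\sigma_{i,j}\leq\eps+2\Sigma_{i,j}/K+1/n$. It follows that
\begin{equation}
\label{eqn:pointwise}
F_{i,j}\,\leq\,X_{i,j}(\theta^*_{i,j}-\hth_{i,j})+\Delta_{i,j}+\frac2K\Sigma_{i,j}+\frac1n .
\end{equation}

\emph{Step 4: the error bounds itself.}
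Let $\lambda_{i'}=\sum_t|G_t|1\{i'\in a_t\}$, and define $\lambda'_{j'}$ likewise for the columns. An entry $(i',j')$ belongs to $\mathcal A_{i,j}$ for at most $(1+\lambda_{i'})(1+\lambda'_{j'})$ entries $(i,j)\in\mathcal C$. The variables $\lambda_{i'}$, $\lambda'_{j'}$ and $F_{i',j'}$ are independent. By Lemma \ref{lem:groups},
\[
\frac2K\,\E\sum_{\mathcal C}\Sigma_{i,j}\,\leq\,\frac{2(1+rN)^2}{K}\,\E\sum_{I\times J}F_{i,j}\,=\,\frac12\,\E\sum_{I\times J}F_{i,j}.
\]
Sum (\ref{eqn:pointwise}) over $\mathcal C$, and use (\ref{eqn:uncovered}), (\ref{eqn:predictable}), (\ref{eqn:noise}) and $|I||J|/n\leq\sqrt{|I||J|}$. We obtain
\[
\E\sum_{I\times J}F_{i,j}\,\leq\,\sum_{I\times J}\Delta_{i,j}+\frac12\,\E\sum_{I\times J}F_{i,j}+\Lambda\sqrt{n|I||J|},
\]
and the theorem follows by rearranging. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Sort the rows by $x_i$, and let $h=\lceil\log_2n\rceil$. For $0\leq l\leq h$, cut the sorted list into consecutive blocks of length $2^l$, the last one possibly shorter. The rows that fall in one piece of $g_j$ are consecutive. They are thus a disjoint union of such blocks, with at most two from each level. For a block $I$, let $J_I$ be the set of columns whose decomposition uses $I$. The rectangles $I\times J_I$ partition $[n]^2$. On each of them, every column of $L$ is a polynomial in $x_i$ of degree less than $r$, so $L$ has rank at most $r$ there. At each level $\sum_I|I|\leq n$ and $\sum_I|J_I|\leq2kn$. By the Cauchy--Schwarz inequality, summed over the levels,
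\[
\sum_I\sqrt{|I||J_I|}\,\leq\,(h+1)\,n\sqrt{2k}.
\]

The set $\Omega$ is itself partitioned by the rectangles $U\times U'$, where $U$ and $U'$ are the first and second halves of a dyadic block of node labels. There are $h$ levels of these, and at each level the sets $U$ are disjoint, as are the sets $U'$. So for any rectangle $I\times J$,
\[
\sum_{U\times U'}\sqrt{|I\cap U|\,|J\cap U'|}\,\leq\,h\sqrt{|I||J|}.
\]
Intersecting the two partitions cuts $\Omega$ into rectangles $R$ on which $L$ has rank at most $r$, with $\sum_R\sqrt{|R|}\leq\Lambda n\sqrt k$. Summing Theorem \ref{thm:local} over them gives the first claim. The second is the case $\eps=0$ together with the triangle inequality. \qed

\subsection{Proofs of Theorem \ref{thm:rate} and Corollary \ref{cor:bv}}

Fix $\xi$ and $t\in(0,1]$. Let $\eps=t/4$ and $k=\lceil(B/\eps)^{1/\alpha}\rceil$. Assumption \ref{as:smooth} provides a matrix $L$ as in Theorem \ref{thm:oracle}, with $x_i=\xi_i$, that is within $\eps$ of $\theta^*$ in every entry. If $|\hth_{i,j}-\theta^*_{i,j}|>t$, then $|\hth_{i,j}-L_{i,j}|-2\eps>\eps$. So the left side of (\ref{eqn:tail}), which we denote by $P(t)$, is at most $\Lambda\eps^{-1}\sqrt{k/n}$. This proves (\ref{eqn:tail}).

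Let $t_0=n^{-\alpha/(2\alpha+1)}$, so that $t_0^{q_\alpha}=n^{-1/2}$. Whenever $P(t)\leq\Lambda(t_0/t)^p$ on $[t_0,1]$, we have
\begin{equation}
\label{eqn:integrate}
\E\,\ell_q=\int_0^1qt^{q-1}P(t)\,dt\,\leq\,t_0^q+q\Lambda\,t_0^p\int_{t_0}^1t^{q-p-1}dt\,\leq\,\Lambda\,t_0^{\min\{q,p\}}.
\end{equation}
Taking $p=q_\alpha$ proves Theorem \ref{thm:rate}.

The first part of the corollary is the case $\alpha=1$. For the second, let $\mathrm{len}_\theta(\pi)$ be the length of the closed tour $\pi$ through the rows of $\theta$, in the $\ell_1$ distance. Each row has two neighbors on a tour, so $|\mathrm{len}_{\hth}(\pi)-\mathrm{len}_{\theta^*}(\pi)|\leq4n^2\ell_1(\hth)$ for every $\pi$. The tour $\pi^*$ that sorts $\xi$ has $\mathrm{len}_{\theta^*}(\pi^*)\leq2(V+1)n$. Under the triangle inequality, a nearest neighbor tour is at most $1+\frac12\log_2n$ times as long as the shortest tour \citep[Theorem 1]{rosenkrantz}. Hence $\mathrm{len}_{\theta^*}(\hat\pi)\leq C\log n\,(n+n^2\ell_1(\hth))$, and we take expectations. \qed

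\subsection{Proof of Theorem \ref{thm:minimax}}

(a) Let $k=\lceil n^{1/(2\alpha+1)}\rceil$ and $\delta=k^{-\alpha}/16$. Cut the first axis into $k$ equal intervals and the second into $n$. On each of the resulting cells let $f_0=1/2\pm\delta$, with independent uniform signs. Every section has $k$ constant pieces and is within $\delta$ of a constant, so $f_0\in\F_\alpha(B)$.

Fix $i<j$, and let $m$ be the number of pairs $i'<j'$ for which $(\xi_{i'},\xi_{j'})$ lies in the cell of $(\xi_i,\xi_j)$. The pairs with $j'=j$ contribute at most $1+n/k$ to $\E m$. Among the others, those with $i'\in\{i,j\}$ contribute at most $2$, and the rest at most $n/k$. Thus $\E m\leq5n/k$.

Condition on $\xi$ and on the signs of all other cells. The two possible laws of $A$ have Kullback--Leibler divergence at most $22\delta^2m$. By the inequalities of Pinsker and Jensen, their total variation distance has expectation at most $(55\delta^2n/k)^{1/2}<1/2$. So every guess of the remaining sign is wrong with probability at least $1/4$. Hence $\E|\tilde\theta_{i,j}-\theta^*_{i,j}|^q\geq\delta^q/4$, and we sum over $i<j$.

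(b) For each $\eps=2^l/n\leq1$, with $l\geq0$ an integer, let $k=\lceil(B/\eps)^{1/\alpha}\rceil$. We first construct a finite set $\mathcal N_\eps$ of matrices. Every possible $\theta^*$ is entrywise within $\eps$ of a matrix $L$ as in Theorem \ref{thm:oracle}. The rectangles $I\times J_I$ in the proof of that theorem are determined by the row order and the ends of the pieces, which leaves at most $n!\,(n+1)^{kn}$ possibilities. By the maximal volume fact, on each rectangle $L$ has a factorization with $r(|I|+|J_I|)$ parameters in $[-2,2]$. That makes at most $\Lambda nk$ parameters in total. Rounding them toward zero to multiples of $1/(4rn)$ changes $L$ by at most $1/n$. We obtain a set with $\log|\mathcal N_\eps|\leq\Lambda nk$ that approximates every possible $\theta^*$ entrywise within $2\eps$.

For $L\in\mathcal N_\eps$ let $\chi_{i,j}(p)=\sign(L_{i,j}-p)\min\{1,(|L_{i,j}-p|-3\eps)_+/\eps\}$. We forecast sequentially, now with the potential
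\[
\Psi=\sum_\eps\frac1{|\mathcal N_\eps|}\sum_{L\in\mathcal N_\eps}\exp\Big(\sum\Big[\frac\eps2\,\chi_{i,j}\,(A_{i,j}-\tilde\theta_{i,j})-\frac{\eps^2}4\,\chi_{i,j}^2\Big]\Big),
\]
where $\chi_{i,j}=\chi_{i,j}(\tilde\theta_{i,j})$ and the inner sum is over the entries read so far. By $e^{x-x^2}\leq1+x$, the next forecast $p$ raises $\Psi$ by at most $(A_{i,j}-p)\tilde S(p)$, for a continuous function $\tilde S$ determined by the past. As after (\ref{eqn:defend}), some $p$ makes this nonpositive for both outcomes, and we take it as $\tilde\theta_{i,j}$. Then $\Psi\leq1+\log_2n$ at the end. So for every $\eps$ and $L\in\mathcal N_\eps$,
\[
\sum_{i<j}\chi_{i,j}(A_{i,j}-\tilde\theta_{i,j})\,\leq\,\frac\eps2\sum_{i<j}|\chi_{i,j}|+\frac{\Lambda nk}{\eps}.
\]
Fix $\xi$, and take $L$ within $2\eps$ of $\theta^*$. Then $\chi_{i,j}(\theta^*_{i,j}-\tilde\theta_{i,j})\geq\eps|\chi_{i,j}|$. Taking expectations as in (\ref{eqn:predictable}) gives $\E\sum|\chi_{i,j}|\leq\Lambda nk/\eps^2$. Moreover, $|\chi_{i,j}|=1$ whenever $|\tilde\theta_{i,j}-\theta^*_{i,j}|>6\eps$. For $t\in[t_0,1]$, choosing $\eps$ with $6\eps\leq t<12\eps$ shows that this estimator has $P(t)\leq\Lambda(t_0/t)^{2q_\alpha}$. Now apply (\ref{eqn:integrate}) with $p=2q_\alpha$. \qed

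\subsection{Proof of Theorem \ref{thm:clique}}

Suppose that such an estimator $\tilde\theta$ exists, and choose $\beta\in(0,1/2)$ with $\beta>1/2-\gamma$. Put $\rho=n^{\beta-1}$, $m=\lceil1/\rho\rceil$ and $w=\rho/(1+(m-1)\rho)\in[\rho/2,\rho]$.

Given a graph $\mathcal G$, independently give each node one of the labels $2,\ldots,m$, with probability $w$ for each, and otherwise leave it unmarked. Redraw every pair that has a marked endpoint. It becomes an edge if both endpoints carry the same label, and is decided by a fair coin otherwise. Call the result $A$, and let $\mathcal H$ be the graph of pairs with $\tilde\theta_{i,j}(A)>3/4$. We declare that a clique was planted if some neighborhood in $\mathcal H$ has at least $n^\beta/4$ nodes and has edge density at least $0.9$ in $\mathcal G$. Under $G(n,1/2)$, with probability tending to one no such set of nodes exists, by Hoeffding's inequality and a union bound.

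Now let a clique be planted. Give label $1$ to the set $S$ of its unmarked nodes, and label $0$ to the other unmarked nodes. The labels are independent, and label $1$ has probability $\rho(1-(m-1)w)=w$. Thus $A$ follows Model (\ref{eqn:model}) for the symmetric graphon equal to $1$ on $m$ disjoint diagonal squares of side $w$, and to $1/2$ elsewhere. Its sections have at most three constant pieces and are within $1/4$ of a constant, so it belongs to $\F_\alpha(B)$.

Call a pair wrong if $\mathcal H$ disagrees on it with the relation of having the same nonzero label. A wrong pair has error at least $1/4$, so the expected number of wrong pairs is $O(n^{3/2-\gamma})$. The joint law of $A$ and the labels is invariant under permutations of $1,\ldots,m$. Hence the expected number of wrong pairs that meet $S$ is $O(n^{3/2-\gamma}/m)=o(n^{2\beta})$. With probability tending to one, $|S|\geq n^\beta/3$, and so some node of $S$ has a neighborhood in $\mathcal H$ that differs from $S$ in $o(|S|)$ nodes. Since $S$ is a clique of $\mathcal G$, the test detects it. This contradicts Assumption \ref{as:clique}. \qed

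\subsection{Proof of Theorem \ref{thm:lowdeg}}

We use the following bound of \citet{schramm}, also stated as Proposition 1 of \citet{luo}. Suppose that $\theta^*$ is random with entries in $[1/4,3/4]$, that the entries of $A$ are conditionally independent Bernoulli variables, and that $x$ is a bounded function of $\theta^*$. Then every polynomial $g$ of degree at most $D$ satisfies
\begin{equation}
\label{eqn:sw}
\big(\E[g(A)x]\big)^2\,\leq\,\E[g(A)^2]\sum_{|H|\leq D}16^{|H|}\,\kappa\big(x,(\theta^*_e)_{e\in H}\big)^2,
\end{equation}
where $H$ ranges over sets of node pairs and $\kappa$ is the joint cumulant.

Let $k=4^m$ be the smallest power of $4$ that is at least $n^{1/(2\alpha+1)+\gamma/\alpha}$, and let $\delta=k^{-\alpha}/4$. Identify $2k$ equal subintervals of $[0,1]$ with $\{\pm1\}\times\mathbb F_2^m\times\mathbb F_2^m$. Node $i$ then has an independent uniform type $(\zeta_i,y_i,z_i)$. Set
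\[
\theta^*_{i,j}=\tfrac12+\delta X_{i,j},\qquad X_{i,j}=\zeta_i\zeta_j(-1)^{y_i\cdot z_j+y_j\cdot z_i}.
\]
This graphon is symmetric. Its sections have $2k$ constant pieces and are within $\delta$ of a constant, so it belongs to $\F_\alpha(B)$.

By symmetry we may take $x=X_{1,2}$. Let $\bar H$ be the multigraph obtained by adding the edge $\{1,2\}$ to $H$, and suppose that it has $v$ nodes and $w=|H|+1$ edges. The term of $H$ in (\ref{eqn:sw}) equals $k^{-2\alpha(w-1)}\kappa_H^2$, where $\kappa_H=\kappa((X_e)_{e\in\bar H})$. By independence, $\kappa_H=0$ unless $\bar H$ is connected. Changing the sign of $\zeta_i$ shows that $\kappa_H=0$ unless all degrees are even. So we may assume that $\bar H$ has an Euler circuit. In particular $2\leq v\leq w$, and there are at most $n^{v-2}w^w$ such multigraphs for given $v$ and $w$.

Let $\rk(F)$ be the rank over $\mathbb F_2$ of the adjacency matrix of a multigraph $F$. Averaging over $y$ and then over $z$ shows that $\E\prod_{e\in F}X_e$ is either $0$ or $k^{-\rk(F)/2}$. The cumulant $\kappa_H$ is a combination of products of such moments, one product for each partition of the edges of $\bar H$, and the absolute values of its coefficients sum to at most $w^w$. Since rank is subadditive,
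\[
\kappa_H^2\,\leq\,w^{2w}k^{-\rk(\bar H)}.
\]
The Euler circuit expresses the adjacency matrix of $\bar H$ as $Q^\top\Gamma Q$. Here $\Gamma$ is the adjacency matrix of a cycle of length $w$, and the $w\times v$ matrix $Q$, of rank $v$, records the node visited at each step. A null vector of $\Gamma$ is determined by two consecutive coordinates, so $\Gamma$ has rank at least $w-2$. Each of the two multiplications lowers the rank by at most $w-v$. Hence $\rk(\bar H)\geq2v-w-2$.

Since $w\leq D+1$, the sum in (\ref{eqn:sw}) is at most
\[
(D+1)^6k^{-2\alpha}\sum_{2\leq v\leq w}\big((D+1)^3nk^{-2\alpha-1}\big)^{v-2}\big((D+1)^3k^{1-2\alpha}\big)^{w-v}.
\]
By the choice of $k$, and because $\alpha>1/2$, both $nk^{-2\alpha-1}$ and $k^{1-2\alpha}$ are bounded by negative powers of $n$. For $D\leq n^c$ with $c$ small, both ratios are therefore at most $1/2$, and the whole expression is at most $n^{-2c}$. \qed

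\end{document}
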